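\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Kst}{\mathcal{K}_{\rm st}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\G}{\overline{G}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{A Short Proof of Linear Speedup for Asynchronous Policy Gradient on the Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asynchronous parallel zero-order policy gradient (AZOPG) method learns a continuous-time linear quadratic regulator from stale gradient estimates. Sha, Zhao and You showed that it converges linearly with high probability, with a speedup linear in the number of workers. We give a short, self-contained proof of their theorem. One matrix inequality bounds all moments of a sampled gradient by the true gradient, so that a scalar Chernoff bound is the only concentration tool required. The delays are handled by one inequality for the largest recent gradient. The proof also yields a failure probability that is exponentially small in the batch size.
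\end{abstract}

\begin{IEEEkeywords}
Linear quadratic regulator, policy gradient, asynchronous parallel methods, strong growth condition
\end{IEEEkeywords}

\section{Introduction}

Policy gradient (PG) methods tune a controller from observed costs, and the linear quadratic regulator (LQR) is the standard problem on which to analyze them. Although the LQR cost is nonconvex in the feedback gain, zero-order PG methods converge globally \cite{fazel,malik}, and two-point estimates reach accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations \cite{mohammadi}. Sha, Zhao and You \cite{sha} extended the last result to the asynchronous parallel zero-order PG (AZOPG) method, in which $M$ workers share the rollouts and never wait for each other.

Their proof splits the gradient estimate into three random terms and a bias, and establishes four concentration inequalities. It uses the Orlicz norms $\psi_2$, $\psi_1$ and $\psi_{1/2}$, an inequality for sums of $\psi_{1/2}$ variables, and several lemmas of \cite{mohammadi}, including one on random quadratic forms. The delays take two further steps: an induction on the ratio of consecutive gradient norms, and then a bound on the drift of the gradient.

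We prove the theorem without these tools, using two observations. First, the state Gramian of one rollout is at most a constant times the mean Gramian in the semidefinite order. Consequently a sampled gradient is \emph{always} at most a constant times the true gradient in norm. No heavy tails arise, the estimate need not be split, and one Chernoff bound suffices. Second, within a delay window the gradient moves by a small fraction of its largest norm in that window. This single inequality controls both the size and the direction of every stale gradient.

Several ingredients come from earlier work. The induction along a sequence of good events follows \cite{sha}. Controlling only the norm of the estimate and its correlation with the gradient is an idea of \cite{mohammadi}, which also exploits the factorization of the sampled gradient and uses the same first-exit argument for stability. Our first observation is the LQR instance of the strong growth condition \cite{schmidt}. The second shortens the ratio argument of \cite{sha}, a technique found earlier in \cite{liu}. Toso, Wang and Anderson \cite{toso} also bound staleness by the current gradient inductively, in expectation and for heterogeneous discrete-time systems. Li and Xie \cite{li} obtain high-probability guarantees without batching, but they have no delays and need order $1/\epsilon$ iterations. Neither result gives the theorem of \cite{sha}, of which we know no other proof.

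Section~\ref{sec:2} sets up the problem, and Section~\ref{sec:3} states the method and the theorem. Section~\ref{sec:4} contains the proof, with three routine verifications placed in the appendix. Section~\ref{sec:5} explains by an example why a misprint in the original statement must be corrected, and Section~\ref{sec:6} concludes.

\textit{Notations:} We write $\langle V,W\rangle=\Tr(V^\T W)$, $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $\smin$ for the smallest singular value, and $\preceq$ for the semidefinite order. Logarithms are natural.

\section{Problem Formulation}\label{sec:2}

\subsection{The parameterized LQR}
Let $\dot x=Ax+Bu$ with $x\in\bR^n$, $u\in\bR^m$ and $(A,B)$ controllable, and let $Q,R\succ0$. Under the policy $u=-Kx$, a rollout of length $\tau$ from $x(0)=\zeta$ costs
\[
f^\tau_\zeta(K)=\int_0^\tau (x^\T Qx+u^\T Ru)\,dt .
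\]
Let $\Kst$ be the open set of gains for which $A_K=A-BK$ is Hurwitz. On $\Kst$ the infinite-horizon cost is $f_\zeta(K)=\zeta^\T P(K)\zeta$, where the smooth function $P(K)$ solves
\begin{equation}\label{eq:P}
A_K^\T P+PA_K+Q+K^\T RK=0 .
\end{equation}
The state $\zeta$ is drawn from a distribution $\cD$ with $\bE\zeta\zeta^\T=I$. The goal is to minimize $f(K)=\bE f_\zeta(K)=\Tr P(K)$ over $\Kst$. We denote the minimizer by $K^*$ and put $\cQ(a)=\{K\in\Kst:f(K)\le a\}$.

\subsection{Policy gradients and their estimates}
Define $E(K)=2(RK-B^\T P(K))$ and the Gramians
\[
X_\zeta(K)=\int_0^\infty e^{A_Kt}\zeta\zeta^\T e^{A_K^\T t}dt,\qquad X(K)=\bE X_\zeta(K)\succ0 .
\]
Differentiating \eqref{eq:P} gives the standard formulas
\begin{equation}\label{eq:grad}
\nabla f_\zeta(K)=E(K)X_\zeta(K),\quad \nabla f(K)=E(K)X(K).
\end{equation}
Without a model, one uses the two-point estimate
\[
F^\tau_\zeta(K,U)=\frac{f^\tau_\zeta(K+rU)-f^\tau_\zeta(K-rU)}{2r}\,U ,
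\]
where $r>0$, and $U$ is independent of $\zeta$ and uniform on the sphere $\|U\|=\sqrt{mn}$ in $\bR^{m\times n}$.

\section{The AZOPG Method and Its Linear Speedup}\label{sec:3}

\subsection{The AZOPG}
Each of $M$ workers repeats the following run. It reads the master's current policy $K$, draws a fresh pair $(\zeta,U)$, and delivers $F^\tau_\zeta(K,U)$ to the master. Whenever $N$ new estimates have arrived, the master performs the update
\begin{equation}\label{eq:update}
\begin{aligned}
\G_j&=\frac1N\sum_{i=1}^N F^\tau_{\zeta_{j,i}}(K_{j-d_{j,i}},U_{j,i}),\\
K_{j+1}&=K_j-\eta\G_j ,
\end{aligned}
\end{equation}
where $d_{j,i}\in\{0,\dots,j\}$ is the delay of the $i$th estimate. As is implicit in the concentration arguments of \cite{sha}, the timing of the workers is independent of the values they draw. We condition on the timing throughout. The delays are then deterministic, and the pairs $(\zeta_{j,i},U_{j,i})$ are i.i.d.

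\subsection{Linear speedup}
The assumptions are those of \cite{sha}.

\begin{assum}\label{as:1}
The entries of $\zeta\sim\cD$ are i.i.d.\ with mean zero and variance one, and $\|\zeta\|\le\delta$.
\end{assum}

\begin{assum}\label{as:2}
The time from the start of one run of a worker to the start of its next run, which covers computation and communication, lies in $[\underline t,\bar t]$, where $0<\underline t<\bar t<\infty$.
\end{assum}

The theorem is expressed through the gradient dominance and smoothness parameters of $f$. Their existence is well known \cite{mohammadi,fatkhullin}, and Appendix~A recalls the proof.

\begin{lemma}\label{lem:basic}
The set $\cQ(a)$ is compact, and there are $\mu_1(a),\mu_2(a)>0$ such that, for all $K,K'\in\cQ(a)$,
\begin{align}
2\mu_1(a)\,(f(K)-f(K^*))&\le\|\nabla f(K)\|^2,\label{eq:pl}\\
\|\nabla f(K)-\nabla f(K')\|&\le\mu_2(a)\|K-K'\|.\label{eq:lip}
\end{align}
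\end{lemma}

Fix any such $\mu_1,\mu_2$. From now on we omit the argument $a$ of the constants. Define
\begin{equation}\label{eq:kappa}
\kappa=\delta^2\max_{K\in\cQ(a)}\frac{\|X(K)\|_2}{\smin(X(K))},\qquad C_g=2\sqrt{mn\kappa}.
\end{equation}
Note that $\kappa\ge\delta^2\ge\bE\|\zeta\|^2=n$.

\begin{theorem}\label{thm}
Let Assumptions \ref{as:1} and \ref{as:2} hold, let $K_0\in\cQ(a)$, and let $0<\epsilon<f(K_0)-f(K^*)$. Fix $C_0>0$, put $T=C_0\lfloor\bar t/\underline t\rfloor+1$, and suppose that
\begin{equation}\label{eq:cond}
\begin{gathered}
r<\min\{r_0,\theta_1\sqrt\epsilon\},\qquad \tau\ge\theta_2\log\frac1{\epsilon r},\\
1\le M\le C_0N,\qquad 0<\eta\le\frac1{128\mu_2(C_g^2+TC_g)},
\end{gathered}
\end{equation}
where $r_0,\theta_1,\theta_2>0$ depend only on $a$ and the LQR problem. Then, with probability at least
\begin{equation}\label{eq:prob}
1-2Je^{-N/(512\kappa)},
\end{equation}
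the AZOPG reaches $f(K_j)-f(K^*)\le\epsilon$, without leaving $\cQ(a)$, at some iteration
\begin{equation}\label{eq:J}
j\le J:=\left\lceil\frac1{\eta\mu_1}\log\frac{f(K_0)-f(K^*)}{\epsilon}\right\rceil .
\end{equation}
In particular, let $\beta>0$ and $\theta_3=(\kappa/n)^4$. If
\begin{equation}\label{eq:N}
N\ge C_1\beta^4\theta_3\log^6(mn)\,mn,
\end{equation}
then this probability is at least $1-J(C_2N^{-\beta}+C_3e^{-N})$. Here $C_1,C_2,C_3$ are positive constants, which are absolute when $mn\ge2$.
\end{theorem}

The last assertion gives \cite[Theorem~1]{sha}, with one misprint corrected. The iteration count is printed there as $(8/\eta)\log((f(K_0)-f(K^*))/\epsilon)$. The proof in \cite{sha} ends with the contraction factor $1-\eta\mu_1/8$, so the intended prefactor is $8/(\eta\mu_1)$, and Section~\ref{sec:5} shows that $\mu_1$ cannot be left out. Up to rounding, \eqref{eq:J} is eight times smaller than the intended count.

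Our constants conceal no additional power of the dimension. The ratio $\kappa/n$ is a condition number times $\delta^2/n$, the squared bound on one entry of $\zeta$. For fixed $\kappa/n$, our $C_g$ has order $n\sqrt m$, whereas that of \cite{sha} has order $\beta mn\log N$. Moreover, by \eqref{eq:prob}, failure probability $p$ requires only $N\ge512\kappa\log(2J/p)$. This matches the $\widetilde O(n)$ batch size of the synchronous result \cite{mohammadi}. That result allows sub-Gaussian initial states, but its failure bound contains the terms $n^{-\beta}+Ne^{-n/8}$, which do not vanish as $N$ grows.

Finally, $J$ does not depend on $M$. The $NJ$ estimates cost each worker $2NJ/M$ rollouts on average, and they arrive within time $\bar t\lceil NJ/M\rceil$ of a common start. This is the linear speedup.

\section{Proof of Theorem \ref{thm}}\label{sec:4}
We first control one batch of estimates. We then show that stale gradients are close to the current one, deduce that each update contracts the optimality gap, and finish with a union bound. The hypotheses of Theorem~\ref{thm} up to \eqref{eq:cond} are in force throughout.

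\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:delay}
Every delay satisfies $d_{j,i}\le3T$.
\end{lemma}
\begin{proof}
Let $q=\lfloor\bar t/\underline t\rfloor\ge1$. A run lasts at most $\bar t$. In that time each worker starts at most $q+1$ runs, and so delivers at most $q+2$ estimates. The master therefore makes at most $M(q+2)/N+1\le3C_0q+1\le3T$ updates.
\end{proof}

The next lemma is the first of our two observations.

\begin{lemma}\label{lem:growth}
For $K\in\cQ(a)$ and every integer $k\ge2$,
\[
\bE\|\nabla f_\zeta(K)\|^k\le\kappa^{k-1}\|\nabla f(K)\|^k .
\]
\end{lemma}
\begin{proof}
Omit the argument $K$ and let $\sigma=\smin(X)$. Since $\zeta\zeta^\T\preceq\delta^2I$, the definition of the Gramians gives
\[
0\preceq X_\zeta\preceq\delta^2X\preceq\kappa\sigma I .
\]
Hence $\|EX_\zeta\|\le\kappa\sigma\|E\|\le\kappa\|EX\|$. Also $X_\zeta^2\preceq\kappa\sigma X_\zeta$, so $\bE X_\zeta^2\preceq\kappa\sigma X\preceq\kappa X^2$, and thus $\bE\|EX_\zeta\|^2\le\kappa\|EX\|^2$. Apply the first bound to $k-2$ factors of $\|EX_\zeta\|^k$ and the second to the other two, and recall \eqref{eq:grad}.
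\end{proof}

The bias of an estimate is bounded by Taylor's formula and the exponential decay of the state; see Appendix~B.

\begin{lemma}\label{lem:bias}
The constants $r_0,\theta_1,\theta_2$ can be chosen so that, for all $K\in\cQ(a)$, $\|\zeta\|\le\delta$ and $\|U\|=\sqrt{mn}$,
\[
\|F^\tau_\zeta(K,U)-\langle\nabla f_\zeta(K),U\rangle U\|\le\tfrac18\sqrt{2\mu_1\epsilon}.
\]
\end{lemma}

Write $g_j=\nabla f(K_j)$ and $\Delta_j=f(K_j)-f(K^*)$. Call the index $j$ \emph{active} if $K_v\in\cQ(a)$ and $\Delta_v>\epsilon$ for all $0\le v\le j$. For active $j$, define the delay window and its largest gradient norm by
\[
I_j=\{v\in\{0,\dots,j\}:j-v\le3T\},\qquad w_j=\max_{v\in I_j}\|g_v\| .
\]
By \eqref{eq:pl}, $w_j\ge\|g_j\|>\sqrt{2\mu_1\epsilon}$. Lemmas~\ref{lem:delay}--\ref{lem:bias} and a Chernoff bound give the only probabilistic estimate we need; see Appendix~C.

\begin{lemma}\label{lem:batch}
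Let $\Omega_j$ be the event that $j$ is active and
\begin{align}
\|\G_j\|&\le C_gw_j,\label{eq:norm}\\
\langle\G_j,g_j\rangle&\ge\min_{v\in I_j}\langle g_v,g_j\rangle-\tfrac38w_j\|g_j\| .\label{eq:corr}
\end{align}
The probability that $j$ is active and $\Omega_j$ fails is at most $2e^{-N/(512\kappa)}$.
\end{lemma}

\subsection{Bounding the stale gradients}
This is the second observation.

\begin{lemma}\label{lem:stale}
If $j$ is active and $\Omega_0,\dots,\Omega_{j-1}$ occur, then
\[
w_j\le\tfrac{21}{20}\|g_j\|\quad\text{and}\quad\max_{v\in I_j}\|g_v-g_j\|\le\tfrac1{20}\|g_j\| .
\]
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. For $u\in I_j$ with $u<j$, \eqref{eq:norm} and the induction hypothesis give $\|\G_u\|\le2C_g\|g_u\|\le2C_gw_j$. Since $\eta\mu_2TC_g\le1/128$, it follows from \eqref{eq:lip} that, for $v\in I_j$,
\[
\|g_v-g_j\|\le\mu_2\eta\sum_{u=v}^{j-1}\|\G_u\|\le6\eta\mu_2TC_gw_j\le\frac{w_j}{21}.
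\]
Thus $w_j\le\|g_j\|+w_j/21$, and both claims follow.
\end{proof}

\subsection{Descent and stability}

\begin{lemma}\label{lem:descent}
If $\Omega_0,\dots,\Omega_j$ occur, then $K_{j+1}\in\cQ(a)$ and $\Delta_{j+1}\le(1-\eta\mu_1)\Delta_j$.
\end{lemma}
\begin{proof}
Inserting Lemma~\ref{lem:stale} into \eqref{eq:norm} and \eqref{eq:corr} gives $\|\G_j\|\le2C_g\|g_j\|$ and
\[
\langle\G_j,g_j\rangle\ge\left(\tfrac{19}{20}-\tfrac38\cdot\tfrac{21}{20}\right)\|g_j\|^2\ge\tfrac{11}{20}\|g_j\|^2 .
\]
Let $K(t)=K_j-t\G_j$. At every $t\in[0,\eta]$ with $K(t)\in\cQ(a)$, \eqref{eq:lip} and $\eta\mu_2C_g^2\le1/128$ yield
\begin{equation}\label{eq:deriv}
\frac{d}{dt}f(K(t))\le-\langle\G_j,g_j\rangle+\mu_2\eta\|\G_j\|^2\le-\tfrac12\|g_j\|^2 .
\end{equation}
As $\cQ(a)$ is closed, there is a largest $t_*\in[0,\eta]$ with $K([0,t_*])\subseteq\cQ(a)$. The derivative at $t_*$ is negative and $\Kst$ is open, so $t_*<\eta$ would contradict maximality. Hence $t_*=\eta$ and $K_{j+1}\in\cQ(a)$. Integrating \eqref{eq:deriv} and using \eqref{eq:pl}, we get $\Delta_{j+1}\le\Delta_j-\frac\eta2\|g_j\|^2\le(1-\eta\mu_1)\Delta_j$.
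\end{proof}

\subsection{Completing the proof}
By Lemma~\ref{lem:batch}, with probability at least \eqref{eq:prob}, the event $\Omega_j$ occurs for every active $j<J$. Assume this. The index $0$ is active. By Lemma~\ref{lem:descent}, each active $j<J$ gives $K_{j+1}\in\cQ(a)$, so either $\Delta_{j+1}\le\epsilon$ or $j+1$ is active. If $J$ were active, the same lemma would give $\Delta_J\le e^{-\eta\mu_1J}\Delta_0\le\epsilon$, a contradiction. This proves the main assertion.

It remains to rewrite \eqref{eq:prob} under \eqref{eq:N}. Let $mn\ge2$, $y=N/(mn)$ and $C_1=2048^4$. Then \eqref{eq:N} implies $\beta\log(mn)\le ny^{1/4}/(1024\kappa)$. Since $\log y\le y^{3/4}\log2$ for all $y>0$, we also have $\log N\le(1+y^{3/4})\log(mn)$. Using $y^{1/4}\le1+y$, $n\le\kappa$ and $ny\le N$, we obtain
\[
\beta\log N\le\frac{n(y^{1/4}+y)}{1024\kappa}\le\frac1{1024}+\frac N{512\kappa}.
\]
So $2e^{-N/(512\kappa)}\le3N^{-\beta}$, and $C_2=3$ works with any $C_3>0$. If $mn=1$, condition \eqref{eq:N} is empty, and the inequality $e^{-z}\le(\beta/z)^\beta$ for $z>0$ shows that $C_2=2(512\beta\kappa)^\beta$ works. \hfill$\square$

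\section{A Scalar Example}\label{sec:5}
We show that the iteration count cannot be $(8/\eta)\log(\Delta_0/\epsilon)$ in general. Take $m=n=1$, $A=0$, $B=1$, $Q=R=1/10$, and $\zeta=\pm1$ with equal probabilities. For $K>0$,
\[
f^\tau_\zeta(K)=\frac{1+K^2}{10}\int_0^\tau e^{-2Kt}dt ,
\]
and $f(K)-f(K^*)=(K-1)^2/(20K)$. Let $K_0=3$ and $\epsilon=1/40$. Then $\Delta_0/\epsilon=8/3$, and accuracy $\epsilon$ requires $K\le2$.

The derivative of $f^\tau_\zeta$ is at most $\frac{2K}{10}\int_0^\infty e^{-2Kt}dt=1/10$. For $r\le1$, every estimate computed at a policy $K>2$ is therefore at most $1/10$. Thus every execution needs at least $10/\eta$ iterations, while $(8/\eta)\log(8/3)<8/\eta$. This holds for every $N$. On the other hand, the stepsize allowed in \cite{sha} has order $1/\log^2N$, so the success probability stated there tends to one as $N\to\infty$.

\section{Conclusion}\label{sec:6}
The linear speedup of the AZOPG follows from a strong growth property of the LQR, a scalar Chernoff bound, and one inequality over the delay window. From Assumption~\ref{as:1} the proof uses only $\bE\zeta\zeta^\T=I$ and $\|\zeta\|\le\delta$, so the entries of $\zeta$ need not be independent. Boundedness is used in Lemma~\ref{lem:growth}, and we make no claim for unbounded initial states.

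\appendix

\subsection{Proof of Lemma \ref{lem:basic}}
Testing $A_KX+XA_K^\T+I=0$ on a unit eigenvector of $X=X(K)$ gives $\smin(X)\ge1/(2\|A_K\|_2)$. Hence
\[
f(K)=\Tr((Q+K^\T RK)X)\ge\frac{\smin(R)\|K\|^2}{2\|A-BK\|_2},
\]
so $\cQ(a)$ is bounded. Suppose $K_l\in\cQ(a)$ and $K_l\to K$. A subsequence of $P(K_l)$ converges to a solution $P\succeq0$ of \eqref{eq:P} at $K$ with $\Tr P\le a$. If $A_Kz=\lambda z$ with $z\neq0$, then \eqref{eq:P} gives $2\,\mathrm{Re}(\lambda)\,z^*Pz<0$. So $A_K$ is Hurwitz and $K\in\cQ(a)$. Thus $\cQ(a)$ is compact. The map $\nabla f$ is locally Lipschitz on $\Kst$, hence Lipschitz on $\cQ(a)$, which is \eqref{eq:lip}.

For \eqref{eq:pl} we use the cost comparison of \cite{fazel}. Let $D=K-K^*$ and $E=E(K)$. Subtracting the equations \eqref{eq:P} at $K$ and $K^*$ and completing the square gives
\begin{align*}
f(K)-f(K^*)&=\Tr\big((D^\T E-D^\T RD)X(K^*)\big)\\
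&\le\tfrac14\Tr\big(E^\T R^{-1}E\,X(K^*)\big).
\end{align*}
Finally, $\|E\|\le\|\nabla f(K)\|/\smin(X)\le2\|A_K\|_2\|\nabla f(K)\|$, and $\|A_K\|_2$ is bounded on $\cQ(a)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:bias}}
The compact set $\cQ(a)$ lies in the interior of $\cQ(2a)$. Choose $r_0>0$ so that $K+tU\in\cQ(2a)$ whenever $K\in\cQ(a)$, $\|U\|=\sqrt{mn}$ and $|t|\le r_0$. Since $P$ is smooth and $\cQ(2a)$ is compact, the second derivative of $t\mapsto\zeta^\T P(K+tU)\zeta$ on $[-r_0,r_0]$ is bounded in absolute value by a constant $H$ independent of $K$, $U$ and $\zeta$. By Taylor's formula,
\[
\left|\frac{f_\zeta(K+rU)-f_\zeta(K-rU)}{2r}-\langle\nabla f_\zeta(K),U\rangle\right|\le\frac{Hr}2 .
\]

Put $\theta_2=4a/\smin(Q)$. For $K'\in\cQ(2a)$ we have $P(K')\preceq2aI$. By \eqref{eq:P}, the function $V=x^\T P(K')x$ satisfies $\dot V\le-\smin(Q)\|x\|^2\le-2V/\theta_2$ along the rollout of $K'$. By \eqref{eq:cond} and $\epsilon\le a$,
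\[
0\le f_\zeta(K')-f^\tau_\zeta(K')=V(\tau)\le2a\delta^2(\epsilon r)^2\le2a^3\delta^2r^2 .
\]
The norm in the lemma is therefore at most $Lr$, where $L=\sqrt{mn}\,(H/2+a^3\delta^2)$. Take $\theta_1=\sqrt{2\mu_1}/(8L)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:batch}}
For a fixed matrix $W$ and an integer $k\ge1$,
\begin{equation}\label{eq:sphere}
\bE[\langle W,U\rangle U]=W,\qquad\bE\langle W,U\rangle^{2k}\le2^kk!\,\|W\|^{2k}.
\end{equation}
Indeed, a standard Gaussian matrix has the form $\rho U$ with $\rho$ independent of $U$ and $\bE\rho^{2k}\ge(\bE\rho^2)^k=1$, and the $2k$th moment of a standard normal variable is $(2k-1)!!\le2^kk!$.

Condition on the batches $0,\dots,j-1$. They determine $K_0,\dots,K_j$, and we suppose that $j$ is active. Put $v_i=j-d_{j,i}$, which lies in $I_j$ by Lemma~\ref{lem:delay}, and
\[
s_i=\frac{\langle\nabla f_{\zeta_{j,i}}(K_{v_i}),U_{j,i}\rangle}{w_j},\qquad h_i=\frac{\langle g_j,U_{j,i}\rangle}{\|g_j\|}.
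\]
The pairs $(s_i,h_i)$, $1\le i\le N$, are independent. By \eqref{eq:sphere} and Lemma~\ref{lem:growth},
\begin{equation}\label{eq:means}
\bE|s_i|\le(\bE s_i^2)^{1/2}\le\sqrt\kappa,\qquad\bE[s_ih_i]=\frac{\langle g_{v_i},g_j\rangle}{w_j\|g_j\|}.
\end{equation}

Let $(Z_i)$ be either of the sequences $(|s_i|)$ and $(-s_ih_i)$. Average over $U_{j,i}$ using the Cauchy--Schwarz inequality and \eqref{eq:sphere}, and then over $\zeta_{j,i}$ using Lemma~\ref{lem:growth}. This gives $\bE|Z_i|^k\le2^kk!\,\kappa^{k-1}$ for $k\ge2$. As in the usual proof of Bernstein's inequality, with $\lambda=1/(64\kappa)$,
\[
\bE e^{\lambda Z_i}\le1+\lambda\bE Z_i+\frac1\kappa\sum_{k\ge2}(2\lambda\kappa)^k\le e^{\lambda\bE Z_i+8\lambda^2\kappa}.
\]
By Markov's inequality, the bound
\begin{equation}\label{eq:chernoff}
\frac1N\sum_{i=1}^N(Z_i-\bE Z_i)\le\frac14
\end{equation}
fails with probability at most $e^{-N(\lambda/4-8\lambda^2\kappa)}=e^{-N/(512\kappa)}$.

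Suppose that \eqref{eq:chernoff} holds for both sequences. By Lemma~\ref{lem:bias} and $w_j>\sqrt{2\mu_1\epsilon}$, the matrix $\G_j$ is within $w_j/8$ of $\frac{w_j}N\sum_is_iU_{j,i}$. With \eqref{eq:means}, this yields
\begin{align*}
\|\G_j\|&\le\sqrt{mn}\left(\sqrt\kappa+\tfrac14\right)w_j+\tfrac18w_j\le C_gw_j,\\
\langle\G_j,g_j\rangle&\ge\frac1N\sum_{i=1}^N\langle g_{v_i},g_j\rangle-\left(\tfrac14+\tfrac18\right)w_j\|g_j\| ,
\end{align*}
and \eqref{eq:norm} and \eqref{eq:corr} follow. \hfill$\square$

\end{document}
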